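# Sharp Thresholds for the Regularization Parameter in Asymptotic Confidence Sets for Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hable (2012) constructed confidence sets for functionals of the regularized risk minimizer $f_{P,\lambda}$ of a kernel method. They are asymptotically correct for essentially every distribution $P$, but $\lambda$ has to stay fixed. This article determines how fast $\lambda=\lambda_n$ may tend to zero. For the Gaussian kernel in dimension at least two and any nonzero continuous linear functional, the intervals remain correct for all $P$ satisfying a moment and a noise condition if and only if $\lambda_n\gtrsim n^{-1/3}$ for the least-squares loss, and if and only if $\lambda_n\gtrsim n^{-1/3}(\log n)^{-2/3}$ for the logistic losses. Below these thresholds, no method yields valid intervals with length of the order of the standard error, even if the response is binary and validity is required only for each fixed $P$. The exact threshold is also found for a family of further losses. It is $n^{-2/5}$ for the pseudo-Huber loss, and its exponent can be brought arbitrarily close to $1/2$.

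## 1 Introduction

Kernel ridge regression, kernel logistic regression and support vector machines minimize an empirical risk plus a penalty $\lambda\|f\|_H^2$ over a reproducing kernel Hilbert space $H$. Hable [7, 8] showed that, for smooth losses, such methods admit statistical inference when the distribution $P$ is entirely unknown. The target is the minimizer $f_{P,\lambda}$ of the penalized population risk. Functionals of the estimator are asymptotically normal around it, and a plug-in covariance estimator yields asymptotically correct confidence ellipsoids [8, Theorem 3.9]. Nothing is assumed about the design or the smoothness of the regression function.

That theory keeps $\lambda$ asymptotically fixed. However, $f_{P,\lambda}$ approximates the regression function only for small $\lambda$, and the simulations in [8] use $\lambda=10^{-5}$ with at most 1000 observations. For which sequences $\lambda_n\to0$ does the theory survive?

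For estimation, $n\lambda_n^2\to\infty$ suffices: the $H$-distance between the estimator and $f_{P,\lambda_n}$ then tends to zero in probability. The present article shows that inference needs more. The exact condition is
$$\liminf_n n\lambda_n^3>0\quad\text{(least squares)},\qquad \liminf_n n\lambda_n^3\log^2(1/\lambda_n)>0\quad\text{(logistic losses)}.$$
Sufficiency holds for every universal kernel with the smoothness assumed in [8]. Necessity is proved for the Gaussian kernel in dimension $d\ge2$, separately for each nonzero continuous linear functional. It applies to all confidence intervals with length of the order of the standard error, so neither bias correction nor resampling removes the threshold.

Earlier work on inference with vanishing regularization gives sufficient conditions under structural assumptions. Shang and Cheng [12] treat smoothing splines. Tuo and Zou [15] treat linear functionals of Sobolev kernel ridge regression with a regular design and a regression function in $H$. Singh and Vijaykumar [13] construct $H$-norm confidence sets and bands for kernel ridge regression under spectral conditions, and allow the regularized target under misspecification. For general losses, [9, 11] give rates of convergence. Graham and Rotnitzky [6] show that locally uniform inference can be impossible for functionals of ill-posed inverse problems. Here the target is a smooth functional of $P$ for each $n$, and no uniformity in $P$ is demanded. A necessary and sufficient condition for this setting appears to be new.

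Several ideas in the proofs are borrowed. The positive result uses the self-concordance technique and the degrees of freedom of [1, 11]. The lower bound uses unobserved mass as in [2], a two-point bound on interval length as in [10], and a Baire category argument in the spirit of [4]. One construction produces the $\frac14\chi_1^2$ limit known from Wald tests of singular hypotheses [3, 5].

Section 2 recalls the methods. Section 3 contains the results, and Section 4 applies them. The proofs are collected in the appendix.

## 2 Regularized Kernel Methods

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\mathcal Y=\mathbb R$ or $\mathcal Y=\{-1,1\}$. The data are $n$ independent draws from a distribution $P$ on $\mathcal X\times\mathcal Y$, with empirical measure $\mathbb P_n$. Let $k$ be a kernel with Hilbert space $H$ and feature map $\Phi(x)=k(\cdot,x)$. For a loss $L(y,t)$, primes denote derivatives in $t$. Put
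$$\mathcal R_P(f)=\int L(y,f(x))\,dP,\qquad f_{P,\lambda}=\arg\min_{f\in H}\ \mathcal R_P(f)+\lambda\|f\|_H^2,$$
$$K_{P,\lambda}u=2\lambda u+\int L''(y,f_{P,\lambda}(x))\,u(x)\Phi(x)\,dP .$$

Fix $h_1,\dots,h_m\in H$ and let $\psi(f)=(\langle h_j,f\rangle)_{j\le m}$. Let $\Sigma_{P,\lambda}$ be the covariance matrix under $P$ of
$$\Big(L'(Y,f_{P,\lambda}(X))\,(K_{P,\lambda}^{-1}h_j)(X)\Big)_{j\le m}.$$
Throughout, $\lambda_n\in(0,1/2]$ is a deterministic sequence tending to zero. Write $\hat f_n=f_{\mathbb P_n,\lambda_n}$, $\Sigma_n=\Sigma_{P,\lambda_n}$ and $\hat\Sigma_n=\Sigma_{\mathbb P_n,\lambda_n}$. For $\alpha\in(0,1)$, the confidence set of [8] is
$$C_{n,\alpha}=\big\{\psi(\hat f_n)+\hat\Sigma_n^{1/2}u:\ |u|^2\le\chi^2_{m,\alpha}/n\big\},$$
where $\chi^2_{m,\alpha}$ is the $(1-\alpha)$-quantile of $\chi^2_m$.

The following losses are considered. The first three correspond to the applications in [8].

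- **(A)** Least squares: $L(y,t)=(y-t)^2$.
- **(B)** Logistic loss for regression: $L(y,t)=2\varsigma\log\cosh\frac{y-t}{2\varsigma}$, with $\varsigma>0$.
- **(C)** Logistic loss for classification: $L(y,t)=\log(1+e^{-yt})$, with $\mathcal Y=\{-1,1\}$.
- **(D)** $L(y,t)=\ell_\beta(t-y)$, where $\ell_\beta(0)=\ell_\beta'(0)=0$ and $\ell_\beta''(u)=(1+u^2)^{-\beta/2}$, with $\beta>0$, $\beta\ne1$.

Each loss has a growth order $q$. Its *critical sample size* $N(\lambda)$ is defined by the table.

| Loss | $q$ | $N(\lambda)$ | $n\asymp N(\lambda_n)$ means $\lambda_n\asymp$ |
|---|---|---|---|
| (A) | $2$ | $\lambda^{-3}$ | $n^{-1/3}$ |
| (B), (C) | $1$ | $\lambda^{-3}\log^{-2}(1/\lambda)$ | $n^{-1/3}(\log n)^{-2/3}$ |
| (D), $\beta<1$ | $2-\beta$ | $\lambda^{-(3-\beta)}$ | $n^{-1/(3-\beta)}$ |
| (D), $\beta>1$ | $1$ | $\lambda^{-(3\beta+1)/(\beta+1)}$ | $n^{-(\beta+1)/(3\beta+1)}$ |

## 3 Asymptotic Confidence Intervals with Vanishing Regularization

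### 3.1 Theory above the threshold

**Assumption 3.1.** The kernel $k$ is the restriction of an $r$-times continuously differentiable kernel on $\mathbb R^d$, in the sense of [14, Definition 4.35], with $r>d/2$. The space $H$ is dense in $C(\mathcal X)$.

**Assumption 3.2.** If $q=1$, then $\mathbb E|Y|<\infty$; if $q>1$, then $\mathbb EY^6<\infty$. The functions $h_1,\dots,h_m$ are linearly independent in $L_2(P_{\mathcal X})$. There is $c_P>0$ such that
$$\inf_{t\in\mathbb R}\int L'(y,t)^2\,P(dy|x)\ \ge\ c_P\qquad\text{for }P_{\mathcal X}\text{-almost all }x.\tag{1}$$

Condition (1) is a uniform version of the noise condition in [8, Assumption 3.8].

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and suppose that*
$$\liminf_{n\to\infty}\ n/N(\lambda_n)>0.\tag{2}$$
*Then $\Sigma_n$ is invertible for large $n$,*
$$\sqrt n\,\Sigma_n^{-1/2}\big(\psi(\hat f_n)-\psi(f_{P,\lambda_n})\big)\leadsto\mathcal N_m(0,\mathrm{Id}),$$
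*and $\Sigma_n^{-1/2}\hat\Sigma_n\Sigma_n^{-1/2}\to\mathrm{Id}$ in probability. Consequently, $P^n\big(\psi(f_{P,\lambda_n})\in C_{n,\alpha}\big)\to1-\alpha$.*

### 3.2 Impossibility below the threshold

Now let $m=1$ and $h=h_1$. Write $\theta_n(P)=\langle h,f_{P,\lambda_n}\rangle$ and $\sigma_n(P)^2=\Sigma_{P,\lambda_n}$. For an open ball $U\subset\mathcal X$, let $\mathcal P_U$ be the set of discrete distributions on $U\times\{-1,1\}$ with $P(Y=1|x)\in[1/4,3/4]$ at every atom.

**Theorem 3.4.** *Let $d\ge2$, let $\mathcal X$ have nonempty interior, let $k(x,x')=e^{-\gamma|x-x'|^2}$ with $\gamma>0$, and let $h\in H\setminus\{0\}$. Suppose that (2) fails. Then there is a ball $U$ such that every $P\in\mathcal P_U$ satisfies Assumption 3.2 and the following statements hold.*

*(i) There is no sequence of data-dependent intervals $C_n$ such that, for every $P\in\mathcal P_U$,*
$$\liminf_n P^n\big(\theta_n(P)\in C_n\big)>\tfrac12\qquad\text{and}\qquad \operatorname{length}(C_n)=O_P\big(\sigma_n(P)/\sqrt n\big).\tag{3}$$

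*(ii) If $\liminf_n n\lambda_n^{q+1}=0$, which is automatic for $q>1$, then some $P\in\mathcal P_U$ satisfies*
$$\liminf_n P^n\big(\theta_n(P)\in C_{n,\alpha}\big)=0 .$$

*(iii) Otherwise, some $P\in\mathcal P_U$ satisfies*
$$\limsup_n P^n\big(\theta_n(P)\in C_{n,\alpha}\big)\ \ge\ \Pr\big(\chi_1^2\le4\chi^2_{1,\alpha}\big)\ >\ 1-\alpha .$$

The two theorems combine to an exact criterion.

**Corollary 3.5.** *For $\mathcal X$, $k$ and $h$ as in Theorem 3.4, the following are equivalent.*

- *Condition (2) holds.*
- *The coverage probability of $C_{n,\alpha}$ tends to $1-\alpha$ for every $P$ satisfying Assumption 3.2.*
- *Some sequence of intervals satisfies (3) for every such $P$.*

**Remark 3.6.** Suppose $n\lambda_n^2\to\infty$ and $n/N(\lambda_n)\to0$. Then (i) remains true if the length bound in (3) is multiplied by any factor of order $o\big(\sqrt{N(\lambda_n)/n}\big)$.

Two mechanisms produce the threshold. Both use close design points to make $f_{P,\lambda}$ almost as large as $\lambda^{-1/2}$, although $|Y|=1$. For least squares, an unobserved point of mass $1/n$ then moves the target by about $\lambda^{-3/2}/n$. This exceeds $n^{-1/2}$ when $n\lambda^3$ is small.

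A bounded $L'$ weakens that effect. For the logistic losses, however, a mass of about $1/\log(1/\lambda)$ can be pushed to where the loss is almost linear. Its sampling noise is damped only by the penalty. It can be placed so that it affects the functional quadratically but not linearly, and the standard error then does not register it.

## 4 Applications

*The kernel.* The Gaussian and the exponential kernel satisfy Assumption 3.1.

*The distribution.* For (A) and (C), condition (1) says that $\operatorname{Var}(Y|x)$ is bounded away from zero. For the regression losses, it holds whenever $Y=f_0(X)+\varepsilon$ with nonconstant noise $\varepsilon$ independent of $X$. Neither $f_0$ nor $P_{\mathcal X}$ needs any regularity.

**Example 1: Values, derivatives and integrals.** For the Gaussian kernel, the functionals $f(x_0)$, $\partial_jf(x_0)$ and $\int_Bf\,dx$, with $B$ of positive volume, are nonzero and continuous on $H$. By Corollary 3.5 they all have the same threshold. Averaging over a region does not permit a smaller $\lambda_n$ than estimating a derivative does.

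**Example 2: Polynomial schedules.** Let $\lambda_n=n^{-c}$ and use (A), (B) or (C). In the setting of Corollary 3.5, the intervals are correct for all admissible $P$ exactly when $c\le1/3$. For $1/3<c<1/2$, kernel ridge regression estimates $f_{P,\lambda_n}$ consistently in $H$. Nevertheless, for some fixed $P$, the coverage of its interval tends to zero along a subsequence.

**Example 3: Choosing the loss.** The pseudo-Huber loss $\sqrt{1+u^2}-1$ is $\ell_3$. Like (B), it is quadratic near zero and linear at infinity, but it permits $\lambda_n\asymp n^{-2/5}$. The threshold exponent tends to $1/2$ as $\beta\to1$, and to $1/3$ as $\beta\to0$ or $\beta\to\infty$. Least squares and the logistic losses thus correspond to the two unfavourable ends of this scale.

## 5 Conclusions

For linear functionals, the confidence sets of [8] extend to vanishing regularization as long as $n\gtrsim N(\lambda_n)$, including the boundary. For the Gaussian kernel and $d\ge2$, neither they nor any other intervals of comparable length extend further. The threshold depends on the loss, which the statistician chooses.

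The counterexamples have discrete, strongly clustered designs, so they do not conflict with good coverage under the uniform designs simulated in [8]. Necessity is not proved here for $d=1$ or for other kernels. Nonlinear functionals and data-driven $\lambda_n$ are not treated.

## 6 Appendix: Proofs

We write $\lambda=\lambda_n$ and mostly suppress the index $n$. Positive constants $c,C$ do not depend on $n$. All four losses satisfy $0<L''\le C$ and $|L'''|\le CL''$. Hence $L'^2\le CL$ and
$$e^{-C|u|}\le L''(y,t+u)/L''(y,t)\le e^{C|u|}.\tag{4}$$

Given $P$ and $h\in H$, put $f=f_{P,\lambda}$, $K=K_{P,\lambda}$ and
$$a=L'(y,f(x)),\quad b=L''(y,f(x)),\quad g=K^{-1}h,\quad \theta=\langle h,f\rangle,\quad\sigma^2=\operatorname{Var}_P(ag).$$
Let $\|u\|_K=\|K^{1/2}u\|_H$ and $\|u\|_*=\|K^{-1/2}u\|_H$. Then $\|u\|_H\le\|u\|_K/\sqrt{2\lambda}$ and $\|u\|_*\le\|u\|_H/\sqrt{2\lambda}$. The norm of $L_2(P)$ is $\|\cdot\|_2$.

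A tilde marks the corresponding objects for a second distribution $\tilde P$. Put
$$\Delta=\tilde f-f,\qquad \bar b=\int_0^1L''(y,f(x)+u\Delta(x))\,du,$$
$$\bar K=2\lambda+\int\bar b\,\Phi\otimes\Phi\,d\tilde P,\qquad \zeta=\int a\Phi\,d(\tilde P-P).$$
The minimizer is characterized by $2\lambda f+\int a\Phi\,dP=0$. Subtracting this equation from its counterpart for $\tilde P$ gives
$$\bar K\Delta=-\zeta,\qquad\text{so}\qquad\|\Delta\|_H\le\|\zeta\|_H/(2\lambda).\tag{5}$$
Together with $Kg=\tilde K\tilde g=h$, this yields
$$\tilde\theta-\theta=-\langle g,\zeta\rangle-\langle(\bar K-K)g,\Delta\rangle,\qquad \tilde g-g=-\tilde K^{-1}(\tilde K-K)g.\tag{6}$$
We write $A\simeq K$ if $(1-o(1))K\le A\le(1+o(1))K$. In that case, $\|A^{-1}u-K^{-1}u\|_K=o(\|u\|_*)$ uniformly in $u$.

### Above the threshold

**Lemma 6.1.** *Let Assumptions 3.1 and 3.2 hold. Put $\rho=1+|f(x)-y|$ and $D=1+\int a^2\|\Phi(x)\|_*^2\,dP$.*

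*(i) $\lambda\|f\|_H^2\to0$, and the sequence $\rho^q$ is uniformly $P$-integrable.*

*(ii) For large $n$, uniformly over nonzero $h\in\operatorname{span}\{h_1,\dots,h_m\}$,*
$$0<\|g\|_2\le C\sigma,\qquad\|g\|_\infty\le C\sigma/\lambda,\qquad \textstyle\int ag\,dP=o(\sigma).$$

*(iii) $D=O(1/\lambda)$. For the losses (B), (C) and (D), also $D^2=o(\lambda N(\lambda))$.*

**Proof.** (i) Let $\mathcal R^*$ be the infimum of $\mathcal R_P$ over all measurable functions. As $H$ is dense in $C(\mathcal X)$, it equals the infimum over $H$ [14, Corollary 5.29]. Thus $\mathcal R_P(f)+\lambda\|f\|_H^2\to\mathcal R^*$. So both $\lambda\|f\|_H^2$ and $\mathcal E=\mathcal R_P(f)-\mathcal R^*$ tend to zero.

The conditional risk at $t$ is at least $c|t|^q-C\,\mathbb E(1+|Y|^q\,|\,x)$; for (C) this uses (1). Replacing $f$ by $0$ on a measurable set $A\subset\mathcal X$ lowers the risk by at most $\mathcal E$. Therefore
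$$\int_A|f|^q\,dP_{\mathcal X}\le C\int_{A\times\mathcal Y}(1+|y|^q)\,dP+C\mathcal E ,$$
which gives uniform integrability.

(ii) Let $\phi=\mathbb E(a|x)$. Comparing $f$ with $f-\phi/\sup L''$ shows that $\|\phi\|_2^2\le C\mathcal E$. Thus $\int ag\,dP=o(\|g\|_2)$, and (1) gives $\sigma^2\ge(c_P-o(1))\|g\|_2^2$. From $h=2\lambda g+\int bg\Phi\,dP$ we get $\|h\|_2\le C\|g\|_2$. On the finite-dimensional span, $\|h\|_H\le C\|h\|_2$. Finally, $\|g\|_\infty\le C\|h\|_H/\lambda$.

(iii) The first claim follows from $\int a^2dP\le C\mathcal R_P(0)$. For the second, we first show that every measurable $A\subset\mathcal X\times\mathcal Y$ satisfies
$$\int_Ab\,\|\Phi\|_*^2\,dP\le C\min\big\{W/\lambda,\sqrt{W/\lambda}\big\},\qquad W=\int_Ab\,dP.\tag{7}$$

On a cube containing $\mathcal X$, derivatives of order at most $r$ are uniformly bounded functionals on the Hilbert space of the extended kernel [14, Corollary 4.36]. Taylor expansion around the points of a grid of mesh $1/j$ therefore approximates every $\Phi(x)$ within $Cj^{-r}$ from one subspace of dimension at most $Cj^d$. Since $2r>d$, for each integer $l\ge0$ some subspace of $H$ of dimension at most $l$ has squared distance at most $C/(l+1)$ from every $\Phi(x)$.

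Let $T_A=\int_Ab\,\Phi\otimes\Phi\,dP$. As $K\ge T_A+2\lambda$, the left side of (7) is at most $\operatorname{tr}\big(T_A(T_A+2\lambda)^{-1}\big)$. Splitting this trace along the subspace and its complement bounds it by $l+CW/(\lambda(l+1))$. The choice $l=\lfloor\sqrt{W/\lambda}\rfloor$ proves (7).

For (B) and (C), we have $|a|\le1$ and $b\ge ce^{-C\rho}$. For a small $c_0>0$, it follows that $a^2\le C\lambda^{-1/4}b$ on $\{\rho\le c_0\log(1/\lambda)\}$. By (7) and (i),
$$D\le C\lambda^{-3/4}+\frac C\lambda\,P\big(\rho>c_0\log(1/\lambda)\big)=o\Big(\frac1{\lambda\log(1/\lambda)}\Big).$$

For (D), we have $|a|\le C\rho^{q-1}$ and $b\asymp\rho^{-\beta}$. Put $\vartheta=(2q-2+\beta)/(q+\beta)$. Then $1/2<\vartheta<1$ and $N(\lambda)=\lambda^{-1-2\vartheta}$. Let $A_j=\{2^j\le\rho<2^{j+1}\}$ and $u_j=\lambda2^{j(q+\beta)}$. By (i), $P(A_j)\le\epsilon_j2^{-jq}$ for a null sequence $(\epsilon_j)$ independent of $n$. On $A_j$ we have $a^2\le C(u_j/\lambda)^\vartheta b$, and the corresponding $W$ satisfies $W/\lambda\le C\epsilon_j/u_j$. By (7),
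$$D\le1+C\lambda^{-\vartheta}\sum_{j\ge0}\sqrt{\epsilon_j}\,\min\{u_j^{\vartheta-1/2},u_j^{\vartheta-1}\}.$$
Since $(u_j)$ is geometric, the minima have a bounded sum. Each of them tends to zero for fixed $j$, and $\epsilon_j\to0$. Hence $D=o(\lambda^{-\vartheta})$. $\square$

**Proof of Theorem 3.3.** Condition (2) implies $n\lambda^2\to\infty$. Let $h$ be any sequence of nonzero elements of $\operatorname{span}\{h_1,\dots,h_m\}$, and take $\tilde P=\mathbb P_n$.

*Localization.* By (5), $\|\Delta\|_H=O_P(1/(\lambda\sqrt n))=o_P(1)$. Let $K_n=2\lambda+\int b\,\Phi\otimes\Phi\,d\mathbb P_n$. The Hilbert–Schmidt norm of $K_n-K$ is $O_P(n^{-1/2})=o_P(\lambda)$. With (4), this gives $K_n\simeq K$, $\bar K\simeq K$ and $\tilde K\simeq K$ in probability. Since $\mathbb E\|\zeta\|_*^2\le D/n$, we obtain
$$\|\Delta\|_K=O_P\big(\sqrt{D/n}\big).$$
Let $\epsilon=\sup|\bar b/b-1|+\sup|\tilde b/b-1|$. For (A), $\epsilon=0$. For the other losses, (4) gives $\epsilon=O_P(\sqrt{D/(n\lambda)})$. In every case, Lemma 6.1(iii) and (2) show that
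$$\sqrt D\,\big(\epsilon+(n\lambda)^{-1/2}\big)=o_P(1).$$

*Linearization.* We have
$$\mathbb E\|(K_n-K)g\|_*^2\le\frac1n\int b^2g^2\|\Phi\|_*^2\,dP\le\frac{C\sigma^2}{n\lambda}.$$
By Cauchy–Schwarz in $L_2(b\,d\mathbb P_n)$, both $\|(\bar K-K_n)g\|_*$ and $\|(\tilde K-K_n)g\|_*$ are at most $\epsilon\,O_P(\sigma)$. Hence $\|(\bar K-K)g\|_*$ and $\|(\tilde K-K)g\|_*$ are $o_P(\sigma/\sqrt D)$. Now (6) gives
$$\tilde\theta-\theta=-\int ag\,d(\mathbb P_n-P)+o_P(\sigma/\sqrt n),\qquad\|\tilde g-g\|_K=o_P(\sigma/\sqrt D).$$
Since $\tilde a\tilde g-ag=a(\tilde g-g)+\bar b\Delta\tilde g$, it follows that
$$\|\tilde a\tilde g-ag\|_{L_2(\mathbb P_n)}\le O_P(\sqrt D)\|\tilde g-g\|_K+\|\Delta\|_\infty\,O_P\big(\sigma+\|\tilde g-g\|_K\big)=o_P(\sigma).$$

*The Lindeberg condition for $ag/\sigma$.* If $q=1$, then $|ag|/\sigma\le C/\lambda=o(\sqrt n)$. If $q>1$, then (2) gives $\lambda\sqrt n\ge c\lambda^{-(q-1)/2}$. Also $|a|\le C\rho^{q-1}$ and $\|f\|_\infty=o(\lambda^{-1/2})$. So, for fixed $\delta>0$ and large $n$, the event $|ag|>\delta\sigma\sqrt n$ implies $|Y|>c_\delta\lambda^{-1/2}$. On this event,
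$$a^2g^2/\sigma^2\le C_\delta Y^2\lambda^{-2}\le C'_\delta Y^6 .$$
Dominated convergence gives the Lindeberg condition.

The central limit theorem and the weak law for the squares now give $\sqrt n(\tilde\theta-\theta)/\sigma\leadsto\mathcal N(0,1)$ and $\tilde\sigma/\sigma\to1$ in probability. By Lemma 6.1(ii), $\Sigma_n$ is eventually invertible. Apply these two limits to $h=\sum_j(\Sigma_n^{-1/2}u)_jh_j$ for each fixed $u\ne0$. The Cramér–Wold device and polarization finish the proof. $\square$

### Preparations for the lower bound

From now on, the setting is that of Theorem 3.4. We identify $H$ with the Gaussian Hilbert space on $\mathbb R^d$ [14, §4.4]. Its elements are real analytic and vanish at infinity, and convergence in $H$ implies uniform convergence of each derivative. The vectors $\Phi(x)$ and $\partial_i\Phi(x)$, for $x\in\mathbb R^d$ and $i\le d$, are linearly independent.

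Take two disjoint open balls in $\mathcal X$ on which $h$ has no zero. By linear independence, one of them, $U$, has the property that $h$ is not a finite linear combination of the $\Phi(x)$, $x\in U$. Every $P\in\mathcal P_U$ satisfies Assumption 3.2. In total variation, $\mathcal P_U$ is a complete metric space. By (5), $\theta_n$ and $\sigma_n$ are continuous on it for fixed $n$.

Call $P_0\in\mathcal P_U$ *simple* if its input marginal has finite support $Z$ and its label probabilities lie in $(1/4,3/4)$. Simple distributions are dense. Given one, let $\Pi$ be the orthogonal projection onto $H_Z=\{u\in H:u|_Z=0\}$. Then $\bar h=\Pi h\ne0$, and $h-\bar h$ is a linear combination of the $\Phi(z)$, $z\in Z$.

*Prescribing the minimizer.* For $f\in H$ and a finitely supported measure $\mu$ on $U\times\{-1,1\}$, define the *slope* and *curvature* of an atom $x$ by
$$A_x=\sum_y\mu\{(x,y)\}L'(y,f(x)),\qquad B_x=\sum_y\mu\{(x,y)\}L''(y,f(x)).$$
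Then $f=f_{\mu,\lambda}$ if and only if
$$-2\lambda f=\sum_xA_x\Phi(x),\tag{8}$$
and in that case $K=2\lambda+\sum_xB_x\,\Phi(x)\otimes\Phi(x)$. We choose $f$ and the curvatures first, read off the slopes from (8), and then solve for the masses.

Let $I$ be the open interval formed by the minimizers of $\eta L(1,\cdot)+(1-\eta)L(-1,\cdot)$ for $\eta\in(1/4,3/4)$. For $t\in I$, we have $L'(1,t)<0<L'(-1,t)$. So, if $f(x)\in I$, the linear map from the two masses at $x$ to $(A_x,B_x)$ is invertible.

Suppose that $f(x)\to t\in I$, $B_x>0$ and $A_x/B_x\to0$. Then both masses are eventually positive and of order $B_x$, and the label probability tends to the $\eta$ belonging to $t$. We call such atoms *ordinary*. On them, $a$ is bounded, and
$$\int_{\rm ordinary}a^2u^2\,d\mu\le C\sum_xB_xu(x)^2\le C\|u\|_K^2\qquad(u\in H).\tag{9}$$
At each $z\in Z$, we always prescribe the value $t_z$ that minimizes the conditional risk of $P_0$, and the curvature that $P_0$ has at this value. If $A_z\to0$, the masses at $z$ converge to those of $P_0$.

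*Normalization.* Each construction below can be run for any $\lambda\in[\lambda_n/2,2\lambda_n]$. The resulting total mass $|\mu|$ is continuous in $\lambda$ and tends to 1 uniformly. By the intermediate value theorem, we can pick $\lambda$ with $\lambda/|\mu|=\lambda_n$. Then $P=\mu/|\mu|$ satisfies $f_{P,\lambda_n}=f_{\mu,\lambda}$. The masses, slopes and curvatures, as well as $K$ and $g$, change only by factors $|\mu|^{\pm1}\to1$.

A sequence of distributions $\tilde P$ is called *close to* $P$ if $\chi^2(\tilde P,P)=O(1/n)$. If $P$ has a bounded number of atoms, then $\mathbb E\chi^2(\mathbb P_n,P)=O(1/n)$. So an expansion valid for all close sequences holds in probability for $\mathbb P_n$.

### A rare observation

**Lemma 6.2.** *Let $P_0$ be simple, and let $n\lambda^{q+1}\to0$ along a subsequence. Along it, there are $P,P^\circ\in\mathcal P_U$, with boundedly many atoms and converging to $P_0$, and numbers $s>0$ such that*
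$$\|P^n-(P^\circ)^n\|_{TV}\to0,\qquad|\theta_n(P^\circ)-\theta_n(P)|\asymp s .$$
*Moreover, every $\tilde P$ close to $P$ satisfies $\tilde\theta-\theta=o(s)$ and $\tilde\sigma/\sqrt n=o(s)$.*

**Proof.** For a sequence $\omega\to0$, put
$$R=\omega^3/\sqrt\lambda,\qquad\nu=\omega\min\{\lambda,1/n\},\qquad s=\nu R^{q-1}/\lambda .$$
Then
$$\sqrt n\,s\ge\omega^4\min\{\sqrt n,(n\lambda^{q+1})^{-1/2}\}.\tag{10}$$
Let $\omega$ decrease so slowly that $R$, $\omega\sqrt n$ and $\omega\sqrt n\,s$ tend to infinity.

*Construction.* Fix $z_0\in Z$. As $d\ge2$, there is a unit vector $e\perp\nabla\bar h(z_0)$. Add the atom $z'=z_0+\omega\sqrt\lambda\,e$, with curvature $\omega$. Then $\bar h=O(\lambda)$ on $Z'=Z\cup\{z'\}$. Let $f_Z\in\operatorname{span}\Phi(Z)$ interpolate the values $t_z$, and put
$$f=f_Z+R\,\Pi\,\frac{\Phi(z')-\Phi(z_0)}{\omega\sqrt\lambda}.$$
The slopes in (8) are $O(\omega^2)$, and $f(z')\to t_{z_0}$. All atoms are therefore ordinary, and normalization gives $P\to P_0$.

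We have $f/R\to F=\Pi\,\partial_e\Phi(z_0)\ne0$. By analyticity, there is $v\in U$ with $F(v)\bar h(v)\ne0$. Let $P^\circ$ be $(1-\nu)P$ plus mass $\nu/2$ at each of $(v,1)$ and $(v,-1)$. The $n$-fold products differ by at most $n\nu\le\omega$ in total variation.

*The shift of the target.* Take $\tilde P=P^\circ$, and let $\Delta_{\max}=\max_{Z'}|\Delta|$. Then $\|\zeta\|_H\le C\nu R^{q-1}=C\lambda s$. So $\|\Delta\|_H\le Cs\le C\omega R$. By (4), $\bar b\Delta^2\ge c\min\{|\Delta|,\Delta^2\}$ at ordinary atoms. Pairing (5) with $\Delta$ gives
$$c\,\omega\min\{\Delta_{\max},\Delta_{\max}^2\}\le C\lambda s^2\le C\omega^8 .$$
Hence $\Delta_{\max}\le Cs\sqrt{\lambda/\omega}=o(s)$, and so $\langle h-\bar h,\Delta\rangle=o(s)$. Pairing (5) with $\bar h$ gives
$$2\lambda\langle\bar h,\Delta\rangle=-\frac\nu2\,\bar h(v)\sum_yL'(y,\tilde f(v))+O\big(\lambda(\Delta_{\max}+\nu)\big).$$
Since $|\tilde f(v)|\asymp R$, the first term on the right has exact order $\nu R^{q-1}=\lambda s$. The second is $o(\lambda s)$. Thus $|\langle h,\Delta\rangle|\asymp s$.

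*Close distributions.* If $\tilde P$ is close to $P$, its masses are $1+o(1)$ times those of $P$. The same two pairings now give
$$c\,\omega\min\{\Delta_{\max},\Delta_{\max}^2\}\le C\Delta_{\max}/\sqrt n,\qquad\langle\bar h,\Delta\rangle=O(\Delta_{\max}+n^{-1/2}).$$
So $\Delta_{\max}$ and $\tilde\theta-\theta$ are $O(1/(\omega\sqrt n))$, which is both $o(1)$ and $o(s)$.

The function $g_0=\bar h/(2\lambda)$ is bounded on $Z'$, and
$$\tilde K(\tilde g-g_0)=h-\bar h-\tilde B_{z'}g_0(z')\Phi(z')=\sum_{x\in Z'}\tilde B_xc_x\Phi(x)$$
with bounded $c_x$. Pairing with $\tilde g-g_0$ and using Cauchy–Schwarz gives
$$\sum_x\tilde B_x(\tilde g-g_0)(x)^2\le\sum_x\tilde B_xc_x^2=O(1).$$
By (9) for $\tilde P$, we get $\tilde\sigma=O(1)=o(\sqrt n\,s)$. $\square$

### Noise in the almost linear part of the loss

The second construction needs two further points in a special position.

**Lemma 6.3.** *Let $P_0$ be simple. There are $z_0\in Z$, distinct points $v,w\in U\setminus Z$, a number $\tau>0$ and a unit vector $e$ with the following properties. For $u\in H$, let $Su$ minimize $\|\varphi-u\|_H^2+\tau\varphi(v)^2$ over $\varphi\in H_Z$, and let $G=Sh$.*

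*(a) $G(v)\ne0$, $G(w)=0$, $\nabla G(w)\ne0$ and $e\perp\nabla G(w)$.*

*(b) $(S\Phi(w))(v)\ne0$.*

*(c) The map $u\mapsto\big(u|_Z,\,u(w),\,\partial_eu(w),\,u(v)\big)$ maps the span of $\Phi(Z)$, $\Phi(w)$ and $\partial_1\Phi(z_0),\dots,\partial_d\Phi(z_0)$ onto $\mathbb R^{|Z|+3}$.*

**Proof.** Put $\bar k(x,x')=\langle\Pi\Phi(x),\Phi(x')\rangle$ and $\pi(x)=\bar k(x,x)^{1/2}$. The function $\pi$ is positive and analytic on the connected set $\mathbb R^d\setminus Z$, and it tends to 1 at infinity. For $u\in H_Z$ and $w\notin Z$, let
$$u^w=u-u(w)\,\bar k(\cdot,w)/\pi(w)^2 .$$
Then $u^w$ vanishes on $Z\cup\{w\}$, and $\nabla u^w(w)=\pi(w)\nabla(u/\pi)(w)$.

The function $\bar h/\pi$ is nonzero and vanishes at infinity, so it is not constant.

After a rigid motion, $z_0=0$ belongs to $Z$, and all other points of $Z$ have negative first coordinate. Let $F_i=\Pi\,\partial_i\Phi(z_0)$. For suitable constants,
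$$F_i(x)=e^{-\gamma|x|^2}(2\gamma x_i-c_i)-\sum_{z\in Z\setminus\{z_0\}}c_{iz}k(x,z).$$
At $x=(t,0,\dots,0)$ with $t\to\infty$, this gives
$$e^{\gamma t^2}\partial_j(F_i/\pi)(x)=2\gamma\big(\delta_{ij}-x_j(2\gamma x_i-c_i)\big)+O(e^{-ct}).$$
The determinant of this matrix is $(2\gamma)^d(1+c_1t-2\gamma t^2)+o(1)$. So the Jacobian determinant of $(F_i/\pi)_{i\le d}$ is not identically zero.

By analyticity, there is $w\in U\setminus Z$ such that $\bar h(w)\ne0$, the vector $e_*=\nabla\bar h^w(w)$ is nonzero, and the vectors $\nabla F_i^w(w)$ form a basis of $\mathbb R^d$. Changing the sign of $h$ if necessary, assume $\bar h(w)>0$. For small $t>0$, put
$$v=w+te_*,\qquad c_t=\bar h(w)/\bar k(w,v)>0,\qquad G=\bar h-c_t\,\bar k(\cdot,v).$$
Then $G(w)=0$, and $G\to\bar h^w$ in $H$ as $t\to0$. Hence $\nabla G(w)\to e_*$ and $G(v)=t(|e_*|^2+o(1))>0$.

With $\tau=c_t/G(v)$, we have $G+\tau G(v)\Pi\Phi(v)=\Pi h$. This is the first-order condition for $G=Sh$. Since $d\ge2$, we can choose unit vectors $e\perp\nabla G(w)$ that converge to some $e_0\perp e_*$. This proves (a). Part (b) follows from
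$$(S\Phi(w))(v)=\bar k(v,w)/(1+\tau\pi(v)^2)>0.$$

For (c), arbitrary values on $Z\cup\{w\}$ can be matched using $\Phi(Z)$ and $\Phi(w)$. The span in (c) also contains the $F_i^w$, which vanish on $Z\cup\{w\}$. On the span of the $F_i^w$, the map $u\mapsto(\partial_eu(w),u(v)/t)$ converges to the surjection $u\mapsto(e_0\cdot\nabla u(w),\,e_*\cdot\nabla u(w))$. It is therefore surjective for small $t$. Fix such a $t$. $\square$

**Lemma 6.4.** *Let $P_0$ be simple and $q=1$. Suppose that $\inf n\lambda^2>0$ and $n/N(\lambda)\to0$ along a subsequence. Along it, there are $P\in\mathcal P_U$, with boundedly many atoms and converging to $P_0$, numbers $\Gamma\ne0$, and functions $\varphi$ such that*
$$\textstyle\int\varphi^2dP=1,\qquad\int\varphi\,dP\to0,\qquad\|\varphi\|_\infty=o(\sqrt n).$$
*The label probabilities of $P$ converge to points of $(1/4,3/4)$. For every $\tilde P$ close to $P$, with $\xi=\sqrt n\int\varphi\,d(\tilde P-P)$,*
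$$\tilde\theta-\theta=\Gamma\big(\xi^2/2+o(1)\big),\qquad\tilde\sigma/\sqrt n=|\Gamma|\big(|\xi|+o(1)\big).\tag{11}$$

**Proof.** *Step 1: parameters.* For (B) and (C), let $M=C_0\log(1/\lambda)$ with $C_0$ large. For (D), let $M=\lambda^{-1/(\beta+1)}$. In all cases,
$$L''(y,\pm M)\le C\lambda M\ \ (y=\pm1),\qquad M\sqrt\lambda\to0,\qquad N(\lambda)\asymp\lambda^{-3}M^{-2}.$$
For a sequence $\omega\to0$, put
$$R=\omega^3/\sqrt\lambda,\qquad\delta=M/R,\qquad p=\omega^6/M=\lambda R/\delta,\qquad s=\sqrt{p/(n\lambda^2)}.$$
Let $\omega$ decrease so slowly that $\delta\to0$ and
$$s^2\sqrt{n\lambda}\asymp\omega^6\sqrt{N(\lambda)/n}\to\infty.\tag{12}$$
Then $R\to\infty$, $p/\lambda\to\infty$, $p\to0$ and $s\to0$.

Fix $t_*\in I$ such that an atom with value $t_*$, slope $0$ and masses $m_y>0$ satisfies $\sum_ym_yL'''(y,t_*)\ne0$. For (C), any nonzero $t_*\in I$ works. For $L(y,t)=\ell(t-y)$, the sum is a positive multiple of
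$$(\ell'''/\ell')(1+t_*)-(\ell'''/\ell')(1-t_*).$$
If this vanished on $I$, the even analytic function $\ell'''/\ell'$ would be periodic. But it is not identically zero and tends to zero at infinity. So $t_*$ exists.

*Step 2: curvatures.* Take $z_0,v,w,\tau,e$ from Lemma 6.3, and let $e_1,\dots,e_d$ be the coordinate vectors. Add to $Z$ the atoms $z_i'=z_0+\omega\sqrt\lambda\,e_i$ with curvature $\omega$, and the atom $v$ with curvature $2\lambda\tau$. Let $K_0=2\lambda+\sum_xB_x\Phi(x)\otimes\Phi(x)$, summed over $Z$ and these atoms.

For fixed $u_0\in H$, put $J(u)=\|u-u_0\|_H^2+\tau u(v)^2$. The vector $u_\lambda=2\lambda K_0^{-1}u_0$ minimizes
$$J(u)+\frac1{2\lambda}\sum_{x\ne v}B_xu(x)^2 .$$
At $u=Su_0\in H_Z$, the second term is $O(\omega^3)$. Hence $u_\lambda|_Z\to0$ and $\limsup J(u_\lambda)\le J(Su_0)$. Strong convexity of $J$ on $H_Z$ gives $u_\lambda\to Su_0$. The second term at $u_\lambda$ then tends to zero as well. For $g=K_0^{-1}h$, this means
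$$2\lambda g\to G,\qquad\sum_{x\ne v}B_xg(x)^2=o(1/\lambda).\tag{13}$$

By Lemma 6.3(a), there are unique small numbers $t_\pm\to0$ such that $g$ vanishes at
$$w_\pm=w\pm\delta e/2+t_\pm\nabla G(w).$$
They depend continuously on $\lambda$. The mean value theorem and $e\perp\nabla G(w)$ give $t_+-t_-=o(\delta)$. Thus
$$E=\big(\Phi(w_+)-\Phi(w_-)\big)/\delta\ \to\ \partial_e\Phi(w).$$

*Step 3: the minimizer.* We seek $f=R(u-E)$, where $u$ is a linear combination of
$$\Phi(z)\ \ (z\in Z),\qquad\frac{\Phi(z_i')-\Phi(z_0)}{\omega\sqrt\lambda}\ \ (i\le d),\qquad\frac{\Phi(w_+)+\Phi(w_-)}2,$$
such that $f(z)=t_z$ on $Z$, $f(v)=t_*$ and $f(w_\pm)=\pm M$. The last two conditions say that $f/R$ has mean zero on $\{w_+,w_-\}$ and that $\langle f/R,E\rangle=2$. This linear system for the coefficients of $u$ has a bounded right-hand side. Its matrix converges to that of the surjection in Lemma 6.3(c). So the solution of least Euclidean norm is bounded, and it is continuous in $\lambda$.

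The slopes in (8) are
$$A_v=0,\qquad A_z,\ A_{z_i'}=O(\omega^2),\qquad A_{w_\pm}=\pm2p+O(\lambda R)=\pm(2+o(1))p .$$
Also $f(z_i')=t_{z_0}+O(\omega^4)$. So the atoms $z$, $z_i'$ and $v$ are ordinary.

At $w_\pm$, use label probability $1/2$. The function $t\mapsto\sum_yL'(y,t)$ is odd and has a finite positive limit at $+\infty$. The required slopes at $w_\pm$ are therefore attained by positive masses of order $p$. Normalization gives $P\to P_0$.

The curvatures at $w_\pm$ are $O(p\lambda M)=o(\lambda)$. Hence $2\lambda K^{-1}\to S$ strongly. Because $g(w_\pm)=0$, we still have $g=K^{-1}h$, and (9) gives
$$\sigma^2\le C\|g\|_K^2\le C/\lambda .\tag{14}$$
Define
$$V=\int_{x\in\{w_+,w_-\}}a^2\,dP,\qquad\kappa=\langle K^{-1}\Phi(w),\Phi(v)\rangle,\qquad T=\sum_yP\{(v,y)\}L'''(y,t_*),$$
$$\varphi=a\,\mathbf 1\{x\in\{w_+,w_-\}\}/\sqrt V,\qquad\Gamma=-T\,g(v)\,\kappa^2V/n .$$
Then $V\asymp p$, $|\kappa|\asymp|g(v)|\asymp1/\lambda$ and $|T|\asymp\lambda$. So $|\Gamma|\asymp s^2$. The stated properties of $\varphi$ follow from $p\to0$ and $np\to\infty$.

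*Step 4: perturbing the minimizer.* Let $\tilde P$ be close to $P$, so that $\xi=O(1)$. Every mass of $P$ is at least $c\lambda$. By (12), all masses therefore change by a relative amount $O((n\lambda)^{-1/2})=o(s)$.

By (9) and Cauchy–Schwarz, the ordinary atoms contribute $O(n^{-1/2})=o(s\sqrt\lambda)$ to $\|\zeta\|_*$. Since $w_\pm\to w$, the other two atoms contribute $\sqrt{V/n}\,(\xi\Phi(w)+o(1))$ to $\zeta$, with the error measured in $H$. Thus
$$\big\|\zeta-\sqrt{V/n}\,\xi\,\Phi(w)\big\|_*=o(s\sqrt\lambda),\qquad\|\zeta\|_*=O(s\sqrt\lambda).$$
By (5), $\|\Delta\|_H=O(1/(\lambda\sqrt n))=O(1)$, so (4) gives $\bar K\ge cK$. Using (5) again,
$$\|\Delta\|_K=O(s\sqrt\lambda),\qquad\|\Delta\|_H=O(s).$$
Consequently, every curvature in $\bar K$ and $\tilde K$ differs from that in $K$ by a relative amount $O(s)$. In particular, $\bar K\simeq K$ and $\tilde K\simeq K$, and
$$\Delta(v)=-\sqrt{V/n}\,\kappa\,\xi+o(s).\tag{15}$$

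At $v$, Taylor expansion shows that the curvature changes by $\frac12T\Delta(v)+o(\lambda s)$ in $\bar K$, and by $T\Delta(v)+o(\lambda s)$ in $\tilde K$. The other atoms are controlled by (13) and Cauchy–Schwarz. With $\Xi=T\Delta(v)g(v)\Phi(v)$, we obtain
$$\|(\bar K-K)g-\Xi/2\|_*=o(s/\sqrt\lambda),\qquad\|(\tilde K-K)g-\Xi\|_*=o(s/\sqrt\lambda).\tag{16}$$

*Step 5: the expansions.* By (14) and (12), $\langle g,\zeta\rangle=O(\sigma/\sqrt n)=o(s^2)$. So (6) and (16) give
$$\tilde\theta-\theta=-\tfrac12Tg(v)\Delta(v)^2+o(s^2).$$
With (15), this is the first part of (11).

Equations (6) and (16) also give $\|\tilde g-g+K^{-1}\Xi\|_H=o(s/\lambda)$. Hence
$$\tilde g(w_\pm)=-T\Delta(v)g(v)\kappa+o(s/\lambda).$$
By (9) for $\tilde P$, the part of $\tilde a\tilde g$ on ordinary atoms has $L_2(\tilde P)$-norm $O(\lambda^{-1/2})=o(\sqrt n\,s^2)$. The part on $\{w_+,w_-\}$ has norm
$$\sqrt V\,|T\Delta(v)g(v)\kappa|+o(\sqrt n\,s^2).$$
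Its mean is $o(\sqrt n\,s^2)$, because these two atoms have mass $O(p)\to0$. With (15), this is the second part of (11). $\square$

### Passing to one fixed distribution

**Proof of Theorem 3.4.** If $\liminf n\lambda_n^{q+1}=0$, Lemma 6.2 applies along a subsequence. Otherwise, the failure of (2) forces $q=1$, and Lemma 6.4 applies along a subsequence.

(i) We claim that, for every simple $P_0$ and every $j\in\mathbb N$, there are arbitrarily large $n$ and $P,P^\circ\in\mathcal P_U$ arbitrarily near $P_0$ with
$$\|P^n-(P^\circ)^n\|_{TV}<1/j,\qquad|\theta_n(P^\circ)-\theta_n(P)|>j\,\sigma_n(P)/\sqrt n.\tag{17}$$
In the first case, this is Lemma 6.2. In the second, take a small fixed $\epsilon>0$ and let
$$dP^\circ=\Big(1+\frac\epsilon{\sqrt n}\Big(\varphi-\int\varphi\,dP\Big)\Big)dP .$$
The density tends to 1 uniformly, so $P^\circ\in\mathcal P_U$ for large $n$. Since $\chi^2(P^\circ,P)\le\epsilon^2/n$, the products have total variation distance at most $(e^{\epsilon^2}-1)^{1/2}$, which is less than $1/j$ for small $\epsilon$. Apply (11) to $\tilde P=P^\circ$, for which $\xi\to\epsilon$, and to $\tilde P=P$, for which $\xi=0$. This gives (17).

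Suppose that intervals $C_n$ satisfy (3) on $\mathcal P_U$. Let $\mathcal A_j$ consist of those $P$ for which
$$P^n\Big(\theta_n(P)\in C_n,\ \operatorname{length}(C_n)\le j\,\sigma_n(P)/\sqrt n\Big)\ge\frac12+\frac1j\qquad\text{for all }n\ge j .$$
These sets cover $\mathcal P_U$. By Baire's theorem, some $\mathcal A_j$ is dense in an open ball, which we may centre at a simple $P_0$. Choose $n\ge j$ and $P,P^\circ$ in this ball satisfying (17). For this fixed $n$, (17) is an open condition. So we may assume $P,P^\circ\in\mathcal A_j$.

Under $P^n$, the event $\theta_n(P^\circ)\in C_n$ has probability greater than $1/2$. It therefore intersects the event in the definition of $\mathcal A_j$. On the intersection, $C_n$ contains both targets and is shorter than their distance. This is a contradiction.

(ii) Apply Lemma 6.2 with $\tilde P=\mathbb P_n$. Under $P^n$, the interval $C_{n,\alpha}$ lies within $o_P(s)$ of $\theta_n(P)$. So it misses $\theta_n(P^\circ)$ with probability tending to one. The same holds under $(P^\circ)^n$. Hence, for every $j$, the set
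$$\bigcup_{n\ge j}\big\{P\in\mathcal P_U:\ P^n(\theta_n(P)\in C_{n,\alpha})<1/j\big\}$$
is dense. It is open by Fatou's lemma, since $C_{n,\alpha}$ is closed and $P\mapsto(P^n,\theta_n(P))$ is continuous. Baire's theorem gives a distribution in all of these sets.

(iii) Apply Lemma 6.4 with $\tilde P=\mathbb P_n$. By Lindeberg's theorem, $\xi\leadsto\mathcal N(0,1)$. So (11) gives
$$n(\tilde\theta-\theta)^2/\tilde\sigma^2\leadsto\tfrac14\chi_1^2 .$$
Hence, for every $j$, the set
$$\bigcup_{n\ge j}\Big\{P\in\mathcal P_U:\ P^n\big(\theta_n(P)\in\operatorname{int}C_{n,\alpha}\big)>\Pr\big(\chi_1^2\le4\chi^2_{1,\alpha}\big)-1/j\Big\}$$
is dense. It is open by Fatou's lemma, and Baire's theorem applies again. $\square$

**Proof of Remark 3.6.** For the pairs used in (17), consider the ratio $\sqrt n\,|\theta_n(P^\circ)-\theta_n(P)|/\sigma_n(P)$. It is at least $c\,\omega^6\sqrt{N(\lambda_n)/n}$. For $q>1$, this follows from (10) and $\sigma=O(1)$. For $q=1$, it follows from (11), (12) and (14). Since $\omega$ may decrease arbitrarily slowly, (17) holds with the additional factor. The rest of the proof of (i) is unchanged. $\square$
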